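\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Hh}{\mathbb H}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Proj}{\operatorname{Proj}_{[a,b]}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Sharp Dimension-Independent Rate of Polynomial Chaos for
Box-Constrained Elliptic Optimal Control Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
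We study elliptic optimal control with a random diffusion coefficient and a random control subject to pointwise bounds. The dual stochastic Galerkin method of Li, Onwunta and Wang expands only the state and the adjoint in polynomial chaos, and its iteration counts are observed to be insensitive to the number of random variables. We ask how many chaos modes it needs. For an affine coefficient whose terms decay like $j^{-s}$, the unconstrained problem is known to admit $n$-term approximations of every order below $s-1/2$. We prove that with box constraints the worst-case error is of exact order $(\log n)^{-s-1/4}$ for the state, the adjoint and the recovered control. An explicit index set attains this order. The lower bound holds for index sets adapted to the solution and for every real orthonormal product basis. Logarithmic convergence is also typical: for smooth Karhunen--Lo\`eve fields it occurs for an open and dense set of the targets that produce a free boundary. The upper bound rests on a structural result, namely that the optimal control is a delta-convex function of the coefficient up to a quadratic term.
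\end{abstract}

\section{Introduction}\label{sec:intro}

Random coefficients in partial differential equations (PDEs) are commonly represented by series $\kappa=\kappa_0+\sum_j\xi_j\kappa_j$ with many terms. Polynomial chaos copes with such series because the solution is holomorphic in $\xi$. If $\norm{\kappa_j}_{L^\infty}\le Cj^{-s}$ with $s>1$, then $n$ suitably chosen Legendre polynomials approximate the solution of a uniformly elliptic equation with mean-square error $O(n^{-t})$ for every $t<s-1/2$, whatever the number of variables~\cite{CDS,CD}. Kunoth and Schwab~\cite{KS} extended this to unconstrained linear-quadratic control problems, and Chen and Ghattas~\cite{CG} treated lognormal coefficients.

Pointwise bounds $a\le u\le b$ remove the holomorphy, since the optimal control is then a projection of the adjoint. Li, Onwunta and Wang~\cite{LOW} recently proposed a stochastic Galerkin (SG) method that never expands this nonsmooth control. Fenchel duality leaves an equation for the adjoint, the projection is evaluated pointwise, and polynomials are used only for the state and the adjoint, both of which are smoothed by elliptic solves. They prove a preconditioning estimate that is uniform in the stochastic dimension, and they report bounded iteration counts for up to six variables. The work is thus governed by the size of the chaos space. This raises a question that their analysis leaves open: do the state and the adjoint retain a dimension-independent algebraic rate?

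The available theory does not decide this. SG error estimates for constrained control~\cite{WY} and for variational inequalities~\cite{ZWH} concern a fixed number of variables. The lower bounds of Bachmayr, Cohen and Dahmen~\cite{BCD} concern linear equations and are algebraic. In infinitely many variables, solution maps of constrained problems have been treated as general Lipschitz operators~\cite{SSZ}. The closest result we know is that of Adcock, Griebel and Maier~\cite{AGM}, who show that no sequence of Hermite index sets gives an algebraic rate uniformly over Lipschitz operators. Their bound does not apply to an individual solution map, or to an index set chosen for that map, and they point out that the Lipschitz class may be too large to describe applications.

In this paper, we answer the question in the negative and determine the correct rate. Over coefficients with $\norm{\kappa_j}_{W^{1,4}}\le Mj^{-s}$, the worst-case SG error with the best $n$ modes is
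\[
 \asymp(\log n)^{-s-1/4}
\]
for each of the state, the adjoint and the control (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). Equivalently, a tolerance $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-4/(4s+1)}))$ modes. We then show that the loss of algebraic convergence is not confined to extremal data. For a fixed smooth cosine Karhunen--Lo\`eve (KL) field, one realization with a regular free boundary forces a logarithmic rate for the state and the adjoint, and such a realization exists generically whenever the constraint is attained (Theorem~\ref{thm:KL} and Proposition~\ref{prop:generic}).

Several of our tools are borrowed. The calculus in Section~\ref{sec:calculus} adapts that of Hartman~\cite{Har} and Vesel\'y and Zaj\'\i\v cek~\cite{VZ}; see also Duda~\cite{Duda} on finite-dimensional perturbations. Polynomial tails were bounded through $L^1$ semigroup estimates by Klivans, O'Donnell and Servedio~\cite{KOS}, following Ledoux~\cite{Led}. The use of a function with uniformly small coefficients to exclude sparse representations goes back at least to Bruck~\cite{Bru}.

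Sections~\ref{sec:problem} and~\ref{sec:sg} set up the problem and its discretization. Section~\ref{sec:dc} proves the structural result, and Section~\ref{sec:upper} derives the upper bound from it. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation and stability}\label{sec:problem}

\subsection{The optimal control problem}

Let $D=(0,\pi)^d$ with $d\in\{1,2,3\}$, and let $\rho$ be the uniform product probability measure on $\Gamma=[-1,1]^{\N}$. Set $V=H_0^1(D)$ with the gradient norm, and
\[
 \V=L^2_\rho(\Gamma;V),\qquad \Hh=L^2_\rho(\Gamma;L^2(D)),\qquad
 X=W^{1,4}(D),\qquad Y_q=W^{2,q}(D)\cap V .
\]
We write $\norm\cdot_q$ for the norm of $L^q(D)$ and $(\cdot,\cdot)$ for the inner product of $L^2(D)$. Recall that $Y_2\subset X\subset C(\overline D)$ and $Y_4\subset C^{1,1/4}(\overline D)$. Put $A(\varphi)v=-\nabla\cdot(\varphi\nabla v)$. For $\gamma>0$ and finite bounds $a<b$, the problem of~\cite{LOW} is
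\begin{equation}\label{eq:ocp}
 \min_{y\in\V,\ u\in\Hh}\ \frac12\norm{y-y_d}_\Hh^2+\frac\gamma2\norm u_\Hh^2
 \quad\text{subject to}\quad A(\kappa(\xi))y=u,\quad a\le u\le b\ \text{ a.e.}
\end{equation}

\begin{assumption}\label{ass}
Let $s>1$, $M\ge1$ and $Q_M=\{\kappa\in X:\norm\kappa_X\le M,\ \kappa\ge1/M\}$. The target $y_d$ is deterministic, and
\[
 \kappa(\xi)=\kappa_0+\sum_{j\ge1}\xi_j\kappa_j\in Q_M\quad(\xi\in\Gamma),\qquad
 \norm{\kappa_j}_X\le Mj^{-s}\quad(j\ge1),\qquad \norm{y_d}_4\le M .
\]
\end{assumption}

This includes coefficients with any finite number $K$ of variables. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d,a,b,\gamma,s,M$. The series truncated after $N$ variables, denoted by $\kappa^N$, satisfies
\begin{equation}\label{eq:trunc}
 \norm{\kappa(\xi)-\kappa^N(\xi)}_X\le CN^{1-s}.
\end{equation}
The space $X$ is isomorphic to a subspace of an $L^4$ space and so has type~2. That is, for independent centered real random variables $\eta_j$ and $\varphi_j\in X$,
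\begin{equation}\label{eq:type}
 \E\Big\lVert\sum_j\eta_j\varphi_j\Big\rVert_X^2\le C\sum_j\E[\eta_j^2]\,\norm{\varphi_j}_X^2 ;
\end{equation}
see~\cite[Chap.~9]{LT}.

\subsection{The state operator and the optimality system}

For a map $F$ on a convex set and two points $w,w'$ with midpoint $\bar w$, we write
\[
 \Box F=F(w)+F(w')-2F(\bar w).
\]
The next two lemmas are standard.

\begin{lemma}\label{lem:S}
Let $q\in\{2,4\}$. Then $\norm{A(\varphi)v}_q\le C\norm\varphi_X\norm v_{Y_q}$, and $A(\kappa):Y_q\to L^q$ has an inverse $S(\kappa)$ for every $\kappa\in Q_M$. For $\kappa,\kappa'\in Q_M$,
\[
 \norm{S(\kappa)}\le C,\qquad \norm{S(\kappa)-S(\kappa')}\le C\norm{\kappa-\kappa'}_X,\qquad
 \norm{\Box S}\le C\norm{\kappa-\kappa'}_X^2
\]
in the operator norms $L^q\to Y_q$ and $L^1\to L^2$.
\end{lemma}

\begin{proof}
We have $A(\varphi)v=-\varphi\Delta v-\nabla\varphi\cdot\nabla v$, and $v\mapsto\nabla v$ is compact from $Y_2$ to $L^4$ and from $Y_4$ to $L^\infty$. This gives the first bound. By odd reflection and the Calder\'on--Zygmund inequality on the torus, $\Delta:Y_q\to L^q$ is an isomorphism. Ehrling's lemma and the energy estimate then give
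$\norm v_{Y_q}\le C(\norm{A(\kappa)v}_q+\norm{\nabla v}_2)\le C\norm{A(\kappa)v}_q$.
Surjectivity follows by the method of continuity, and the bounds on differences follow from the resolvent identity. Since $S(\kappa)$ is symmetric, the bounds $L^2\to L^\infty$ dualize to bounds $L^1\to L^2$.
\end{proof}

We shall need a family of auxiliary problems. Let $e_1,e_2,\dots$ be orthonormal Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $\pi_m$ be the $L^2$-orthogonal projection onto the closed span of $\{e_i:i>m\}$, so that $\pi_0=I$. For $g\in L^2(D)$ and $S=S(\kappa)$, let $u_m(\kappa,g)$ minimize
$\frac\gamma2\norm u_2^2+\frac12\norm{\pi_mSu}_2^2-(g,Su)$ subject to $a\le u\le b$. It is the unique solution of
\begin{equation}\label{eq:um}
 u=\Proj\bigl(\gamma^{-1}S(g-\pi_mSu)\bigr).
\end{equation}
For $m=0$ and $g=y_d$, this is the optimality system
\begin{equation}\label{eq:kkt}
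 A(\kappa)y=u,\qquad A(\kappa)p=y_d-y,\qquad u=\Proj(p/\gamma).
\end{equation}

\begin{lemma}[Lipschitz stability]\label{lem:lip}
For every $R>0$, the map $u_m:Q_M\times\{\norm g_2\le R\}\to L^2$ is Lipschitz, and
\begin{equation}\label{eq:mono}
 \bigl(g-g',\,S(\kappa)(u_m(\kappa,g)-u_m(\kappa,g'))\bigr)\ge0 .
\end{equation}
The solution $(y,p,u)\in Y_4\times Y_4\times C(\overline D)$ of \eqref{eq:kkt} is a Lipschitz function of $(\kappa,y_d)$ on $Q_M\times\{\norm{y_d}_4\le M\}$.
\end{lemma}

\begin{proof}
Adding the variational inequalities of two solutions gives
\[
 \gamma\norm{u-u'}_2^2+\norm{\pi_mS(u-u')}_2^2
 \le\bigl(Sg-S'g'-(S\pi_mS-S'\pi_mS')u',\,u-u'\bigr).
\]
This proves the first two claims. For the last one, apply Lemma~\ref{lem:S} and \eqref{eq:kkt} to estimate, in this order, $y$ in $Y_2$, $p$ in $Y_4$, $u$ in $C(\overline D)$, and $y$ in $Y_4$.
\end{proof}

Problem \eqref{eq:ocp} can be minimized for each $\xi$ separately. Its solution $(y,p,u)$ is therefore that of \eqref{eq:kkt} with $\kappa=\kappa(\xi)$, and it is continuous on $\Gamma$ in the compact product topology.

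\section{Stochastic Galerkin discretization and its error}\label{sec:sg}

A \emph{product basis} consists of the functions $\psi_\nu(\xi)=\prod_j\psi^{(j)}_{\nu_j}(\xi_j)$, where $\nu$ runs through the finitely supported multi-indices and each $(\psi^{(j)}_i)_{i\ge0}$ is a real orthonormal basis of $L^2([-1,1],dt/2)$ with $\psi^{(j)}_0=1$. We use Legendre polynomials unless another basis is mentioned. For a finite index set $\Lambda$, let $\Pi_\Lambda$ be the orthogonal projection onto the functions $\sum_{\nu\in\Lambda}v_\nu(x)\psi_\nu(\xi)$. The best $n$-term error is
\[
 \sigma_n(v)=\inf_{|\Lambda|\le n}\norm{v-\Pi_\Lambda v}_\Hh .
\]
Let $S_\Lambda:\Hh\to\Pi_\Lambda\V$ be the Galerkin approximation of the state operator. The SG solution is defined by
\begin{equation}\label{eq:sg}
 y_\Lambda=S_\Lambda u_\Lambda,\qquad p_\Lambda=S_\Lambda(y_d-y_\Lambda),\qquad u_\Lambda=\Proj(p_\Lambda/\gamma).
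\end{equation}
This is the optimality system of a strongly convex problem. It is the scheme of~\cite{LOW} with a general index set, exact integration in $\xi$ and no spatial discretization. Lower bounds on $\sigma_n(y)$ and $\sigma_n(p)$ apply equally to the fully discrete scheme, for any mesh and any quadrature rule. For upper bounds we use the usual argument for variational discretization~\cite{Hin}.

\begin{lemma}\label{lem:cea}
In every product basis,
\[
 \norm{y-y_\Lambda}_\V+\norm{p-p_\Lambda}_\V+\norm{u-u_\Lambda}_\Hh
 \le C\bigl(\norm{y-\Pi_\Lambda y}_\V+\norm{p-\Pi_\Lambda p}_\V\bigr).
\]
\end{lemma}

\begin{proof}
By C\'ea's lemma, the right-hand side bounds $r_y=y-S_\Lambda u$ and $r_p=p-S_\Lambda(y_d-y)$ in $\V$. Moreover,
\[
 y-y_\Lambda=r_y+S_\Lambda(u-u_\Lambda),\qquad p-p_\Lambda=r_p-S_\Lambda(y-y_\Lambda).
\]
The projection is firmly nonexpansive and $S_\Lambda$ is self-adjoint, so
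\[
 \gamma\norm{u-u_\Lambda}_\Hh^2\le(p-p_\Lambda,u-u_\Lambda)_\Hh\le(r_p-S_\Lambda r_y,u-u_\Lambda)_\Hh .
\]
This bounds the control error, and the two identities bound the other errors.
\end{proof}

\section{Delta-convexity of the optimal control}\label{sec:dc}

A Lipschitz function may have kinks on every scale. This section shows that the kinks of $\kappa\mapsto u$ are dominated by those of a single convex Lipschitz function, up to a quadratic term. No assumption on the active set is made.

\subsection{Calculus rules}\label{sec:calculus}

\begin{definition}
Let $Q$ be a bounded convex subset of a normed space. A Lipschitz function $h:Q\to\R$ is \emph{semiconvex} if $\Box h\ge-L\norm{w-w'}^2$ for some $L$ and all $w,w'\in Q$. A Lipschitz map $F$ from $Q$ to a normed space is \emph{delta-semiconvex} (d.s.c.) if there are a Lipschitz function $h:Q\to\R$, called a majorant, and a constant $L$ such that
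\begin{equation}\label{eq:dsc}
 \norm{\Box F}\le\Box h+L\norm{w-w'}^2\qquad(w,w'\in Q).
\end{equation}
\end{definition}

The case $L=0$ is the delta-convexity of~\cite{VZ}. For real $F$, \eqref{eq:dsc} says that $h\pm F$ are semiconvex. Sums and maxima of semiconvex functions are semiconvex. The following rules are variants of results in~\cite{Har,VZ}. We prove them because we need the quadratic term and globally Lipschitz majorants.

\begin{lemma}\label{lem:calc}
Let $I$ be a compact interval and $\zeta:Q\to I$.
\begin{enumerate}
\item[(i)] If $\zeta$ is d.s.c.\ and $F$ is d.s.c.\ on $Q\times I$, then $w\mapsto F(w,\zeta(w))$ is d.s.c.
\item[(ii)] Let $G:Q\times I\to\R$ be d.s.c.\ with $G(w,z)-G(w,z')\ge z-z'$ for $z\ge z'$. If $G(w,\zeta(w))=0$ for all $w$, then $\zeta$ is d.s.c.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $h$ be a majorant of $F$, and let $\tilde F,\tilde h$ be the compositions with $w\mapsto(w,\zeta(w))$. The second differences of $F$ and $h$ at the pair $(w,\zeta(w))$, $(w',\zeta(w'))$ differ from $\Box\tilde F$ and $\Box\tilde h$ by at most a Lipschitz constant times $|\Box\zeta|$. Hence $\norm{\Box\tilde F}\le\Box\tilde h+L'|\Box\zeta|+L'\norm{w-w'}^2$ for some $L'$. Now use a majorant of $\zeta$.

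(ii) The function $\zeta$ is Lipschitz, because $|\zeta(w)-\zeta(w')|\le|G(w,\zeta(w'))-G(w',\zeta(w'))|$. Let $h$ be a majorant of $G$. After adding a multiple of $z^2$ to $h$, we may assume that the quadratic term in \eqref{eq:dsc} involves $w$ only. Then $h(w,\cdot)$ is convex, and $h+|G|=\max\{h+G,h-G\}$ has second differences at least $-L\norm{w-w'}^2$. For $l\in\mathbb Z$ put
\[
 g_l(w)=\min_{z\in I}\bigl(h(w,z)+|G(w,z)|-lz\bigr).
\]
Inserting at $\bar w$ the mean of the minimizers for $w$ and $w'$ shows that $g_l$ is semiconvex. Thus $\zeta_l=g_l-g_{l+1}$ is d.s.c.\ with majorant $h_l=g_l+g_{l+1}$.

Fix $w$, and let $\lambda$ be a one-sided derivative of $h(w,\cdot)$ at $\zeta(w)$. Then
\[
 h(w,z)+|G(w,z)|\ge h(w,\zeta(w))+\lambda(z-\zeta(w))+|z-\zeta(w)| .
\]
For $l=\lfloor\lambda\rfloor$, the minima defining $g_l(w)$ and $g_{l+1}(w)$ are therefore both attained at $\zeta(w)$, and so $\zeta(w)=\zeta_l(w)$. Since $|\lambda|\le\operatorname{Lip}h$, finitely many $l$ suffice for all $w$. Summing over these indices, set
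\[
 \hat h=\sum_lh_l+\sum_{l<k}\bigl(h_l+h_k+|\zeta_l-\zeta_k|\bigr).
\]
Every summand is semiconvex.

Let $\bar w$ be an interior point of a segment in $Q$ with unit direction $e$. By continuity, for every small $t>0$ there are $l,k$ such that $\zeta=\zeta_l$ at $\bar w+te$, $\zeta=\zeta_k$ at $\bar w-te$, and $\zeta=\zeta_l=\zeta_k$ at $\bar w$. For the pair $\bar w\pm te$ this gives
\[
 |\Box\zeta|\le|\Box\zeta_l|+\Box|\zeta_l-\zeta_k|\le\Box\hat h+2L't^2,
\]
with $L'$ independent of $\bar w$, $e$ and $t$. Let $\tau$ denote arc length on the segment. The continuous functions $\hat h\pm\zeta+L'\tau^2$ have nonnegative symmetric second differences at every interior point for all small steps. They are consequently convex on the segment, which is \eqref{eq:dsc} for $\zeta$.
\end{proof}

\subsection{The solution map}

\begin{theorem}\label{thm:dc}
For every $m\ge0$ and $R>0$, the map $u_m:Q_M\times\{\norm g_2\le R\}\to L^1(D)$ is d.s.c.
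\end{theorem}

\begin{proof}
Write $w=(\kappa,g)$. For an operator-valued map $T$ and a vector-valued map $f$,
\begin{equation}\label{eq:product}
 \Box(Tf)=T(\bar w)\Box f+(\Box T)f(\bar w)+\sum_{w''\in\{w,w'\}}\bigl(T(w'')-T(\bar w)\bigr)\bigl(f(w'')-f(\bar w)\bigr).
\end{equation}
If $T$ obeys the bounds of Lemma~\ref{lem:S} and $f$ is Lipschitz, all terms but the first are $O(\norm{w-w'}^2)$.

We first treat large $m$. On $L^2$ we have $\norm{S\pi_m}=\norm{\pi_mS}\le C/\mu_{m+1}$. Hence there is $m_0$, independent of $R$, such that $\gamma^{-1}\norm{S\pi_mS}_{L^1\to L^1}\le1/8$ for $m\ge m_0$ and $\kappa\in Q_M$. Put $v=\gamma^{-1}S(g-\pi_mSu_m)$. By \eqref{eq:product} and Lemma~\ref{lem:lip}, there is $L$ with
\[
 \norm{\Box v}_1\le\tfrac18\norm{\Box u_m}_1+L\norm{w-w'}^2 .
\]
If $\phi$ is convex and $1$-Lipschitz, then $\Box\phi(v)\ge-|\Box v|$ pointwise, and hence $|\Box\phi(v)|\le\Box\phi(v)+2|\Box v|$. We apply this to $u_m=a+(v-a)_+-(v-b)_+$. With the Lipschitz function $h=\int_D((v-a)_++(v-b)_+)\,dx$, we obtain
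\[
 \norm{\Box u_m}_1\le\Box h+4\norm{\Box v}_1\le\Box h+\tfrac12\norm{\Box u_m}_1+4L\norm{w-w'}^2 .
\]
Thus $2h$ is a majorant of $u_m$.

We now restore the eigenfunctions one at a time. Suppose that the claim holds for some $m\ge1$ and all $R$. Since $\pi_{m-1}=\pi_m+(\cdot,e_m)e_m$, equation \eqref{eq:um} gives
\[
 u_{m-1}(w)=F(w,\zeta(w)),\qquad F(w,z)=u_m(\kappa,g-ze_m),\qquad \zeta(w)=(Su_{m-1}(w),e_m).
\]
The values of $\zeta$ lie in a compact interval $I$, and $F$ is d.s.c.\ by hypothesis. Put $G(w,z)=z-(F(w,z),S(\kappa)e_m)$. The map $\kappa\mapsto S(\kappa)e_m\in L^\infty$ obeys the bounds of Lemma~\ref{lem:S}, so $G$ is d.s.c.\ by \eqref{eq:product}. Clearly $G(w,\zeta(w))=0$, and \eqref{eq:mono} gives $G(w,z)-G(w,z')\ge z-z'$ for $z\ge z'$. By Lemma~\ref{lem:calc}, first $\zeta$ and then $u_{m-1}$ are d.s.c.
\end{proof}

\section{A dimension-independent upper bound}\label{sec:upper}

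\subsection{The index set}

Let $\omega(t)=t^{2s}$ for $0<t\le1$ and $\omega(t)=t^{(s-1)/2}$ for $t\ge1$. For an integer $J\ge1$ define
\[
 \tau_j=\frac{\omega(j/J)}J,\qquad \lambda_\nu=\sum_j\tau_j\nu_j(\nu_j+1),\qquad
 \Lambda_J=\{\nu:\lambda_\nu\le1\}.
\]
The functions $\omega(t)t^{-s}$ and $\omega(t)t^{-2s}$ are at most $\min\{1,t^{-(s+1)/2}\}$, which is nonincreasing and integrable. Hence
\begin{equation}\label{eq:sums}
 \sum_j\tau_jj^{-s}\le CJ^{-s},\qquad \sum_j\tau_jj^{-2s}\le CJ^{-2s},\qquad
 \sum_j\tau_j^2j^{-2s}\le CJ^{-2s-1}.
\end{equation}
The set $\Lambda_J$ is downward closed, and its elements satisfy $\sum_j\omega(j/J)\nu_j\le J$. Since $-\log(1-e^{-\omega(t)})$ is decreasing and integrable on $(0,\infty)$,
\begin{equation}\label{eq:count}
 |\Lambda_J|\le\sum_\nu e^{J-\sum_j\omega(j/J)\nu_j}=e^J\prod_j\bigl(1-e^{-\omega(j/J)}\bigr)^{-1}\le e^{C_sJ}.
\end{equation}

\subsection{Error estimates}

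The scheme does not expand the control, but the expansion of the control is the natural starting point of the analysis.

\begin{proposition}\label{prop:u}
Under Assumption~\ref{ass}, $\norm{u-\Pi_{\Lambda_J}u}_\Hh\le CJ^{-s-1/4}$.
\end{proposition}

\begin{proof}
By \eqref{eq:trunc} and Lemma~\ref{lem:lip}, it suffices to treat $K<\infty$ variables with a constant independent of $K$. Let $h(\xi)$ be the majorant of Theorem~\ref{thm:dc} for $m=0$, evaluated at $(\kappa(\xi),y_d)$. Replace $u(\xi)$ and $h(\xi)$ by the averages of their values at $(1-\epsilon)\xi+\epsilon\xi'$, where $\xi'$ has a smooth density with compact support in $(-1,1)^K$. The averages are smooth and converge uniformly as $\epsilon\to0$. We may therefore assume that $u$ and $h$ are smooth, with
\begin{gather}
 \norm{u(\xi)-u(\xi')}_\infty+|h(\xi)-h(\xi')|\le C\Big\lVert\sum_j(\xi_j-\xi'_j)\kappa_j\Big\rVert_X,\label{eq:first}\\
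 \norm{\partial_j^2u}_1\le\partial_j^2h+Cj^{-2s},\label{eq:second}
\end{gather}
where $\partial_j=\partial/\partial\xi_j$. Consider the weighted Legendre operator
\[
 \mathcal L=-\sum_j\tau_j(1-\xi_j^2)\partial_j^2+2\mathcal D,\qquad \mathcal D=\sum_j\tau_j\xi_j\partial_j,
\]
for which $\mathcal L\psi_\nu=\lambda_\nu\psi_\nu$. The semigroup $e^{-t\mathcal L}$ is a product of symmetric Markov semigroups, each being a heat semigroup on the zonal functions of the two-sphere. We estimate $f=u-e^{-\mathcal L}u$ in $L^\infty$ and in $L^1$.

For fixed $\xi$ we have $e^{-\mathcal L}u(\xi)=\E\,u(\Xi)$, where the $\Xi_j$ are independent and
\[
 \E\,\Xi_j=e^{-2\tau_j}\xi_j,\qquad \E\,\Xi_j^2-\tfrac13=e^{-6\tau_j}(\xi_j^2-\tfrac13).
\]
Thus $|\E\,\Xi_j-\xi_j|\le2\tau_j$ and $\operatorname{Var}\Xi_j\le8\tau_j$. By \eqref{eq:first}, \eqref{eq:type} and \eqref{eq:sums},
\begin{equation}\label{eq:Linf}
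 \norm f_{L^\infty(D\times\Gamma)}\le C\sum_j\tau_jj^{-s}+C\Big(\sum_j\tau_jj^{-2s}\Big)^{1/2}\le CJ^{-s}.
\end{equation}

Next, $f=\int_0^1e^{-t\mathcal L}\mathcal Lu\,dt$, so $\E\norm f_1\le\E\norm{\mathcal Lu}_1$, where $\E$ now refers to $\rho$. The identity $\E\,\mathcal Lh=0$ reads $\E\sum_j\tau_j(1-\xi_j^2)\partial_j^2h=2\,\E\,\mathcal Dh$. Together with \eqref{eq:second}, it gives
\[
 \E\norm{\mathcal Lu}_1\le2\,\E\,\mathcal Dh+2\,\E\norm{\mathcal Du}_1+C\sum_j\tau_jj^{-2s}.
\]
By \eqref{eq:first}, both $|\mathcal Dh|$ and $\norm{\mathcal Du}_1$ are at most $C\norm{\sum_j\tau_j\xi_j\kappa_j}_X$. Hence \eqref{eq:type} and \eqref{eq:sums} yield
\begin{equation}\label{eq:L1}
 \norm f_{L^1(D\times\Gamma)}\le CJ^{-s-1/2}.
\end{equation}
Finally, $1-e^{-\lambda_\nu}\ge1/2$ for $\nu\notin\Lambda_J$. Therefore
$\norm{u-\Pi_{\Lambda_J}u}_\Hh^2\le4\norm f_\Hh^2\le4\norm f_{L^\infty}\norm f_{L^1}\le CJ^{-2s-1/2}$.
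\end{proof}

Lipschitz continuity alone gives \eqref{eq:Linf}, and with it the exponent $s$. Theorem~\ref{thm:dc} supplies the remaining $1/4$ through \eqref{eq:L1}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $n\ge2$ there is a downward closed set $\Lambda$ with $|\Lambda|\le n$, depending only on $n$ and $s$, such that for all data satisfying Assumption~\ref{ass},
\[
 \norm{y-y_\Lambda}_\V+\norm{p-p_\Lambda}_\V+\norm{u-u_\Lambda}_\Hh\le C(\log n)^{-s-1/4}.
\]
\end{theorem}

\begin{proof}
Let $N=\lceil J^{(s+1)/(s-1)}\rceil$, $\ell=\lceil\sqrt J\,\rceil$ and $S_0=(-\Delta)^{-1}$. Let $\kappa_+$ be a common upper bound for the functions in $Q_M$. The operator $T(\xi)=I-\kappa_+^{-1}S_0A(\kappa^N(\xi))$ has norm at most $1-1/(M\kappa_+)$ on $V$. The truncated Neumann series $\tilde S=\kappa_+^{-1}\sum_{i=0}^\ell T^iS_0$ is a polynomial of total degree at most $\ell$ in $\xi_1,\dots,\xi_N$. By \eqref{eq:trunc},
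\[
 \norm{S(\kappa(\xi))-\tilde S(\xi)}_{L^2\to V}\le C(N^{1-s}+e^{-c\ell})\le CJ^{-s-1}.
\]
Proposition~\ref{prop:u} now shows that $\tilde y=\tilde S\,\Pi_{\Lambda_J}u$ and $\tilde p=\tilde S(y_d-\tilde y)$ approximate $y$ and $p$ in $\V$ to within $CJ^{-s-1/4}$. Both belong to $\Pi_\Lambda\V$ for the downward closed set
\[
 \Lambda=\Lambda_J+\{\nu:|\nu|_1\le2\ell,\ \nu_j=0\text{ for }j>N\}.
\]
By \eqref{eq:count}, $|\Lambda|\le e^{C_sJ}(N+1)^{2\ell}\le e^{C_s'J}$. Choose $J=\lfloor(\log n)/C_s'\rfloor$, taking $\Lambda=\{0\}$ if this is zero, and apply Lemma~\ref{lem:cea}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We analyze two examples. The first has a manufactured target and shows that Theorem~\ref{thm:upper} is sharp. The second has a fixed KL field and a generic target. Both use a test function that detects a kink and is almost orthogonal to every basis function.

\subsection{An oscillatory test function}

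Fix a nonzero even function $\hat\Psi\in C_c^\infty(\{1<|t|<2\})$ with $\hat\Psi\le0$, and put $\Psi(z)=\int\hat\Psi(t)e^{itz}dt$. This is a real even Schwartz function. Two integrations by parts give $\int_0^\infty z\Psi\,dz=-\int\hat\Psi(t)t^{-2}dt>0$, so we may normalize it by
\begin{equation}\label{eq:Psi}
 \int_0^\infty z\Psi(z)\,dz=1 .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $B\subset\N$ be finite. Let $\theta$, $z_0$ and $z_j$, $j\in B$, be real measurable functions of $x$ and $(\xi_i)_{i\notin B}$, with $|\theta|\le1$. Suppose that wherever $\theta\ne0$, at least $J$ indices $j\in B$ satisfy $|z_j|\ge1$. Then, in every product basis, $\eta=\theta\,\Psi(z_0+\sum_{j\in B}z_j\xi_j)$ satisfies
\[
 \norm{\Pi_\Lambda\eta}_\Hh\le Ce^{-J/60}\qquad\text{whenever }|\Lambda|\le e^{J/4}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be a real function of one variable with $\E\,\psi^2=1$, and let $|t|\ge1$. For a suitable phase $\alpha$,
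\[
 |\E[e^{it\xi_j}\psi(\xi_j)]|^2=\bigl(\E[\cos(t\xi_j-\alpha)\psi(\xi_j)]\bigr)^2
 \le\E\cos^2(t\xi_j-\alpha)\le\frac12+\frac{|\sin2t|}{4|t|}\le\frac34 .
\]
For $|t|<1$ the left-hand side is at most $1$. Insert the Fourier integral of $\Psi$ into $\E[\eta\psi_\nu]$ and integrate first over the variables in $B$. This gives $|\E[\eta\psi_\nu]|\le\norm{\hat\Psi}_{L^1}(3/4)^{J/2}$ for all $x$ and $\nu$. The claim follows because $e^{1/8}(3/4)^{1/2}<e^{-1/60}$.
\end{proof}

\subsection{Example 1: a spatially constant coefficient}

Changing the signs of $y,p,u,y_d$ replaces $[a,b]$ by $[-b,-a]$, so we may assume $b\ne0$. Take concentric open balls $O_1\Subset O_2\Subset D$, and let $O=O_2\setminus\overline O_1$. Choose $p^0\in C_c^\infty(D)$ with
\[
 p^0=\gamma b\ \text{ on }O_1,\qquad \gamma a<p^0<\gamma b\ \text{ on }O .
\]
Put $u^0=\Proj(p^0/\gamma)$, $y^0=(-\Delta)^{-1}u^0$ and $y_d=y^0-\Delta p^0$. Then $(y^0,p^0,u^0)$ solves \eqref{eq:kkt} for $\kappa=1$. For $|t|\le1/2$, let $(y^t,p^t,u^t)$ be the solution for $\kappa=1+t$ and the same target.

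\begin{lemma}\label{lem:kink}
For $v\in\{y,p\}$, the limits $\dot v_\pm=\lim_{t\downarrow0}(v^{\pm t}-v^0)/t$ exist in $C(\overline D)$, and $\hat v=\dot v_++\dot v_-$ does not vanish identically on $O$.
\end{lemma}

\begin{proof}
The difference quotients are bounded in $Y_4$ by Lemma~\ref{lem:lip}. Every limit point satisfies
\begin{equation}\label{eq:dir}
 -\Delta\dot y_\pm\pm u^0=\dot u_\pm,\qquad \Delta\dot p_\pm\pm\Delta p^0=\dot y_\pm,
\end{equation}
where $\dot u_\pm(x)$ is the derivative of $\Proj$ at $p^0(x)/\gamma$ in the direction $\dot p_\pm(x)/\gamma$. This derivative is nondecreasing in the direction. The difference $(y',p',u')$ of two solutions of \eqref{eq:dir} therefore satisfies $0\le(u',p')=-\norm{y'}_2^2$. Hence the limit point is unique.

With $\hat u=\dot u_++\dot u_-$ we have $-\Delta\hat y=\hat u$ and $\Delta\hat p=\hat y$ in $D$, and $\hat u=\hat p/\gamma$ on $O$. If one of $\hat y,\hat p$ vanishes on $O$, then so do all of $\hat y,\hat p,\hat u$. Suppose this is the case. The divergence theorem gives $\int_{O_1}\hat u=0$. On $O_1$ we have $\dot u_\pm=\min\{\dot p_\pm,0\}/\gamma\le0$, so $\dot u_\pm=0$ and $\dot p_\pm\ge0$ there. Now $\hat y$ is harmonic in $O_2$ and vanishes on $O$, so it vanishes on $O_2$. The same argument then applies to $\hat p$. Thus $\dot p_\pm=0$ on $O_1$. By \eqref{eq:dir}, $\dot y_\pm=0$ and then $u^0=0$ on $O_1$, which contradicts $b\ne0$.
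\end{proof}

We combine this target with the coefficient
\begin{equation}\label{eq:ex1}
 \kappa(\xi)=1+K^{-s}(\xi_1+\dots+\xi_K),
\end{equation}
which has the form used in the first experiment of~\cite{LOW}. If $K^{1-s}\le1/2$, these data satisfy Assumption~\ref{ass} with a constant $M_0$ that depends only on $d,a,b,\gamma$.

\begin{theorem}[Sharpness]\label{thm:sharp}
For the coefficient \eqref{eq:ex1} with $K$ sufficiently large, every $n\le e^{K/4}$ and every product basis,
\[
 \sigma_n(y)\ge cK^{-s-1/4},\qquad \sigma_n(p)\ge cK^{-s-1/4},\qquad
 \inf_{0\in\Lambda,\ |\Lambda|\le n}\norm{u-u_\Lambda}_\Hh\ge cK^{-s-1/4}.
\]
Consequently, for $M\ge M_0$ and the Legendre basis, the supremum of each of these three quantities over the data in Assumption~\ref{ass} is of exact order $(\log n)^{-s-1/4}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:kink}, there is $\theta\in C_c^\infty(O)$ with $|\theta|\le1$, $(\hat y,\theta)\ne0$ and $(\hat p,\theta)\ne0$. Let $\delta=K^{-s}$, $Z=\xi_1+\dots+\xi_K$ and $\eta=\theta\Psi(Z)$. By the local central limit theorem~\cite[Sect.~XV.5]{Fel}, the density $f_K$ of $Z$ satisfies $\sqrt Kf_K\le C$ and $\sqrt Kf_K(z)\to c_0=\sqrt{3/(2\pi)}$ for every $z$. In particular, $\norm\eta_\Hh\le CK^{-1/4}$.

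Let $v\in\{y,p\}$. Since $\norm{v^{\delta z}-v^0}_2\le C\delta|z|$, dominated convergence and \eqref{eq:Psi} give
\[
 \frac{\sqrt K}\delta(v-v^0,\eta)_\Hh
 =\int_{-K}^K\frac{(v^{\delta z}-v^0,\theta)}\delta\,\Psi(z)\sqrt Kf_K(z)\,dz\longrightarrow c_0(\hat v,\theta)\ne0 .
\]
By Lemma~\ref{lem:flat}, $(v^0,\eta)_\Hh$ is exponentially small in $K$. So is $(q,\eta)_\Hh$ for every $q\in\Pi_\Lambda\Hh$ with $\norm q_\Hh\le C$ and $|\Lambda|\le e^{K/4}$. For such $q$ and large $K$,
\begin{equation}\label{eq:pair}
 |(v-q,\eta)_\Hh|\ge cK^{-s-1/2}.
\end{equation}
The choice $q=\Pi_\Lambda v$ and the Cauchy--Schwarz inequality prove the first two bounds.

We turn to the control. There is $\epsilon>0$ such that $a+\epsilon\le p/\gamma\le b-\epsilon$ on $\operatorname{supp}\theta\times\Gamma$ for all large $K$. At each point of this set, either $u_\Lambda=p_\Lambda/\gamma$ or $|u-u_\Lambda|\ge\epsilon$. In both cases
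$|p-p_\Lambda|\le(\gamma+\epsilon^{-1}|p-p_\Lambda|)\,|u-u_\Lambda|$.
Since $0\in\Lambda$, Lemmas~\ref{lem:cea} and~\ref{lem:lip} give $\norm{p-p_\Lambda}_\Hh\le C\delta(\E Z^2)^{1/2}\le CK^{-1/2}$. Hence
\[
 |(p-p_\Lambda,\eta)_\Hh|\le C\bigl(\norm\eta_\Hh+\norm{p-p_\Lambda}_\Hh\bigr)\norm{u-u_\Lambda}_\Hh
 \le CK^{-1/4}\norm{u-u_\Lambda}_\Hh ,
\]
and \eqref{eq:pair} with $q=p_\Lambda$ proves the third bound. For the last assertion, take $K=\lceil4\log n\rceil$ and use Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
The theorem covers tensorized Haar and multiwavelet bases, so local refinement in such a basis does not restore an algebraic rate.
\end{remark}

\subsection{Example 2: a Karhunen--Lo\`eve field}

Example~1 is special in three ways. Its coefficient changes with $n$, it depends on a single linear combination of the variables, and strict complementarity fails on an open set. None of this is needed for logarithmic convergence. Let $ab\ne0$ and
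\begin{equation}\label{eq:KL}
 \kappa(x,\xi)=1+\beta\sum_{k\in\N_0^d\setminus\{0\}}|k|^{-r}\xi_k\varphi_k(x),\qquad
 \varphi_k(x)=\prod_{i=1}^d\cos(k_ix_i),
\end{equation}
where $r>d+3$ and $0<\beta\sum_k|k|^{-r}<1$. When the terms are ordered by $|k|$, Assumption~\ref{ass} holds with $s=(r-1)/d$ and some $M$, for any target $y_d\in L^4(D)$. In this subsection, constants may depend on the data. The free boundary is
\[
 \Sigma(\xi)=\{x\in\overline D:p(x,\xi)\in\{\gamma a,\gamma b\}\},
\]
a compact subset of $D$. We call it \emph{regular} if it is nonempty and $\nabla p(\cdot,\xi)\ne0$ on it.

Suppose that $\Sigma(\xi^0)$ is regular. The map $\xi\mapsto p(\xi)\in C^{1,1/4}(\overline D)$ is continuous. Hence there is a compact neighborhood
\[
 U=\{\xi\in\Gamma:|\xi_k-\xi_k^0|\le\epsilon\text{ for }|k|\le k_0\},\qquad \rho(U)>0,
\]
on which $|\nabla p|\ge c$ wherever $\dist(p,\{\gamma a,\gamma b\})\le c$. Cover this part of $D$ by small cubes of a fixed size, on each of which one partial derivative of $p$ stays away from zero. This gives
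\begin{equation}\label{eq:level}
 \bigl|\{x:\dist(p(x,\xi),\{\gamma a,\gamma b\})\le t\}\bigr|\le Ct\qquad(t>0,\ \xi\in U).
\end{equation}

\begin{lemma}[Sensitivities]\label{lem:sens}
For $\xi\in U$ there is a linear map $\varphi\mapsto\dot p_\xi[\varphi]$ from $X$ to $Y_4$, of norm at most $C$, with the following properties.
\begin{enumerate}
\item[(i)] If $p'$ is the adjoint for $\kappa(\xi)+\varphi\in Q_M$, then $\norm{p'-p(\xi)-\dot p_\xi[\varphi]}_\infty\le C\norm\varphi_X^2$.
\item[(ii)] As $|k|\to\infty$, uniformly on $\overline D\times U$,
\[
 \dot p_\xi[\varphi_k]=\frac{\nabla\varphi_k\cdot\nabla p(\xi)}{|k|^2\kappa(\xi)}+o(|k|^{-1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=S(\kappa(\xi))$, let $\chi$ be the indicator of $\{\gamma a<p<\gamma b\}$, and put $T=I+\gamma^{-1}S^2\chi$. If $Tz=f$, testing with $\chi z$ gives $\norm{\chi z}_2\le\norm f_2$, and so $\norm{z-f}_{Y_4}\le C\norm f_2$. By the Fredholm alternative, $T$ is invertible on $C(\overline D)$ and on $Y_4$, uniformly in $\xi$. Define
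\[
 \dot p_\xi[\varphi]=T^{-1}(w_p-Sw_y),\qquad w_v=-SA(\varphi)v\quad(v\in\{y,p\}).
\]

(i) By Lemmas~\ref{lem:S} and~\ref{lem:lip}, the relations $y'-y=S(u'-u)+w_y$ and $p'-p=-S(y'-y)+w_p$ hold up to $O(\norm\varphi_X^2)$ in $Y_4$. The function $u'-u-\gamma^{-1}\chi(p'-p)$ is bounded by $C\norm\varphi_X$. It vanishes outside the set in \eqref{eq:level} with $t=C\norm\varphi_X$, so its $L^1$ norm is $O(\norm\varphi_X^2)$. Since $S^2:L^1\to C(\overline D)$ is bounded, $T(p'-p)=w_p-Sw_y+O(\norm\varphi_X^2)$ in $C(\overline D)$.

(ii) We compute a first-order corrector, as in homogenization. Let $\varphi=\varphi_k$ and $\phi=\varphi_k/|k|$, so that $-\Delta\phi=|k|\varphi_k$. Put $w^0=\kappa^{-1}\nabla\phi\cdot\nabla v\in W^{1,4}(D)$. On each face of $D$, the vector $\nabla v$ is normal and $\nabla\phi$ is tangential, so $w^0\in V$. In the sense of distributions,
\[
 \nabla\cdot\bigl((\nabla^2\phi-\Delta\phi\,I)\nabla v\bigr)=\nabla^2\phi:\nabla^2v-\Delta\phi\,\Delta v
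 =\nabla\cdot\bigl((\nabla^2v-\Delta v\,I)\nabla\phi\bigr).
\]
The remainder $z=|k|w_v-w^0\in V$ therefore satisfies
\[
 A(\kappa)z=\nabla\cdot(\kappa\nabla w^0-\Delta\phi\,\nabla v)=\nabla\cdot(F\nabla\phi),\qquad
 F=2\nabla^2v-\Delta v\,I-\kappa^{-1}\nabla\kappa\,\nabla v^\top .
\]
The field $F\nabla\phi$ is bounded in $L^4$, and $4>d$. By the global De Giorgi--Nash estimate~\cite[Thms.~8.16 and 8.29]{GT}, $z$ is bounded in $V\cap C^{0,\alpha}(\overline D)$ for some $\alpha>0$.

Since $U$ is compact, it suffices to consider sequences along which $|k|\to\infty$ and $\xi\to\xi^*\in U$. Then $\kappa$ converges uniformly, $F$ converges in $L^4$, and $\nabla\phi\to0$ weak-$*$ in $L^\infty$. Every limit point of $z$ solves the homogeneous Dirichlet problem, so $z\to0$ uniformly. This proves the asserted expansion for $w_p$. It also shows that $|k|w_y$ and $|k|w_p$ tend to zero weak-$*$ in $L^\infty$. By \eqref{eq:level}, $\chi$ converges in $L^2$, so $|k|\chi w_p\rightharpoonup0$ in $L^2$. The operators $S:L^2\to C(\overline D)$ converge in norm to a compact operator. Hence
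\[
 |k|\,T(\dot p_\xi[\varphi_k]-w_p)=-|k|\,(Sw_y+\gamma^{-1}S^2\chi w_p)\longrightarrow0\quad\text{in }C(\overline D).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:KL}
For the field \eqref{eq:KL}, suppose that $\Sigma(\xi^0)$ is regular for at least one $\xi^0\in\Gamma$. Then, for all $n\ge2$,
\[
 \sigma_n(y)\ge c\,(\log n)^{-7(r+1)/(2d)},\qquad \sigma_n(p)\ge c\,(\log n)^{-7(r+1)/d}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the kink in space.}
By symmetry, we may assume $p(x^0,\xi^0)=\gamma b$ for some $x^0\in D$. Choose an index $i$, a cube $O\Subset D$ centered at $x^0$, and a ball $\mathcal B\subset Y_4$ centered at $p(\xi^0)$, such that $|\partial f/\partial x_i|\ge c$ and $f>\gamma a$ on $O$ for all $f\in\mathcal B$. Fix $\theta\in C_c^\infty(O)$ with $0\le\theta\le1=\theta(x^0)$.

Use $f-\gamma b$ as a coordinate in place of $x_i$. This shows that the image of $\theta\,dx$ under $f-\gamma b$ has a density $m_f$ that is bounded in $C^{0,1/4}(\R)$, uniformly in $f\in\mathcal B$. After shrinking $\mathcal B$, we also have $m_f(0)\ge c$. Put $\eta_f=\theta\,\Psi((f-\gamma b)/\delta)$. For small $\delta>0$, the same change of variables and \eqref{eq:Psi} give
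\begin{gather}
 \bigl(b-\Proj(f/\gamma),\eta_f\bigr)=\frac{\delta^2}\gamma\int_{-\infty}^0|z|\Psi(z)m_f(\delta z)\,dz\ge c\delta^2,\label{eq:detect}\\
 \norm{\eta_f}_1\le C\delta,\qquad \norm{\eta_f}_{Y_2}\le C\delta^{-3/2}.\label{eq:etanorm}
\end{gather}
Shrink $U$ so that $p(\xi)$ lies in the concentric ball of half the radius of $\mathcal B$ for all $\xi\in U$.

\emph{Step 2: many variables move the free boundary.}
Let $B=\{R+1,\dots,2R\}^d$ with $R>k_0$ a large integer. For $t$ in a compact subset of $(0,\pi)$, the partial sums of $\cos2jt$ and $\sin2jt$ are uniformly bounded. Over $R<j\le2R$, the means of $\cos^2jt$ and $\sin^2jt$ are therefore $\frac12+O(1/R)$, and the mean of $j\sin jt\cos jt$ is $O(1)$ by partial summation. Expanding the square, we obtain for $x\in O$ and $e\in\R^d$
\[
 R^{-d}\sum_{k\in B}|e\cdot\nabla\varphi_k(x)|^2\ge(2^{-d}R^2-CR)|e|^2 .
\]
Each term of the sum is at most $4dR^2|e|^2$. Hence $|e\cdot\nabla\varphi_k(x)|\ge cR|e|$ for a fixed fraction of the $k\in B$. Take $e=\nabla p(x,\xi)$ and apply Lemma~\ref{lem:sens}(ii). We find constants $c_1,c_2>0$ such that, with
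\[
 \delta=c_1R^{-r-1},\qquad J=\lceil c_2R^d\rceil,
\]
at every $(x,\xi)\in O\times U$ at least $J$ indices $k\in B$ satisfy $\beta|k|^{-r}|\dot p_\xi[\varphi_k](x)|\ge\delta$.

\emph{Step 3: testing the control.}
Let $\xi'$ be $\xi$ with the variables in $B$ set to zero. Note that $\xi\in U$ if and only if $\xi'\in U$. For $\xi\in U$ put
\[
 \varphi=\kappa(\xi)-\kappa(\xi'),\qquad f(\xi)=p(\xi')+\dot p_{\xi'}[\varphi],\qquad \eta(\xi)=\eta_{f(\xi)},
\]
and put $\eta=0$ outside $U$. Since $\norm\varphi_X\le CR^{d+1-r}$, we have $f(\xi)\in\mathcal B$ for large $R$. By \eqref{eq:type} and $r>d+3$,
\[
 \E\norm\varphi_X^2\le CR^{d+2-2r}=o(\delta).
\]
Lemma~\ref{lem:sens}(i), \eqref{eq:detect} and \eqref{eq:etanorm} now give $(b-u,\eta)_\Hh\ge c\rho(U)\delta^2-o(\delta^2)$. The function $f$ is affine in the variables in $B$, so Lemma~\ref{lem:flat} applies to $\eta$ by Step~2. For large $R$ we conclude that
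\begin{equation}\label{eq:utest}
 |(u,\eta-\Pi_\Lambda\eta)_\Hh|=|(b-u,\eta-\Pi_\Lambda\eta)_\Hh|\ge c\delta^2
 \qquad(0\in\Lambda,\ |\Lambda|\le e^{J/4}).
\end{equation}

\emph{Step 4: transfer to the state and the adjoint.}
Let $N=\lceil\delta^{-8/(s-1)}\rceil$, which grows polynomially in $R$. For $\Lambda\ni0$, let $\Lambda^+$ consist of $\Lambda$ and all multi-indices obtained from it by changing one of the first $N$ entries by $\pm1$. Then $|\Lambda^+|\le(2N+1)|\Lambda|$.

Let $w\in L^2_\rho(\Gamma;Y_2)$ and $w^\perp=w-\Pi_{\Lambda^+}w$. The three-term recurrence of the Legendre polynomials gives $\Pi_\Lambda A(\kappa^N)w^\perp=0$. For $v\in\{y,p\}$, the symmetry of $A(\kappa)$, Lemma~\ref{lem:S} and \eqref{eq:trunc} then yield
\begin{equation}\label{eq:transfer}
 |(A(\kappa)v,w^\perp)_\Hh|\le C\bigl(\norm{v-\Pi_\Lambda v}_\Hh+\delta^8\bigr)\norm w_{L^2_\rho(\Gamma;Y_2)} .
\end{equation}
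Take $v=y$ and $w=\eta$. By \eqref{eq:utest} and \eqref{eq:etanorm},
\[
 \norm{y-\Pi_\Lambda y}_\Hh\ge c\delta^{7/2}\qquad\text{if }(2N+1)|\Lambda|\le e^{J/4}.
\]
Next take $v=p$ and $w=y$. Since $y_d$ is deterministic, the left-hand side of \eqref{eq:transfer} equals $\norm{y-\Pi_{\Lambda^+}y}_\Hh^2$. The previous bound, applied to $\Lambda^+$, gives
\[
 \norm{p-\Pi_\Lambda p}_\Hh\ge c\delta^7\qquad\text{if }(2N+1)^2|\Lambda|\le e^{J/4}.
\]
For $R=\lceil C(\log n)^{1/d}\rceil$ with $C$ large, both conditions hold whenever $|\Lambda|\le n+1$. Adding the zero index to an arbitrary set of $n$ indices completes the proof.
\end{proof}

If $\Sigma(\xi)$ is empty for all $\xi$, then by connectedness the control is either free everywhere or constant, and the optimality system is linear. Among all other targets, the hypothesis of Theorem~\ref{thm:KL} is generic.

\begin{proposition}\label{prop:generic}
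The targets for which some $\Sigma(\xi)$ is regular form an open subset of $L^4(D)$. This subset is dense in the set of targets for which some $\Sigma(\xi)$ is nonempty.
\end{proposition}

\begin{proof}
Openness follows from the continuity of $y_d\mapsto p(\xi)\in C^1(\overline D)$ and the intermediate value theorem. For density, suppose that $p(x^0,\xi^0)=\gamma e$ with $e\in\{a,b\}$. Functions that are smooth in $D$ are dense in $Y_4$, since they include $(-\Delta)^{-1}C_c^\infty(D)$. Choose such a function $\tilde p$ close to $p(\xi^0)$, with $\tilde p(x^0)/(\gamma e)>1$. It vanishes on $\partial D$, so $\lambda\tilde p$ attains the value $\gamma e$ for every $\lambda\ge1$. By Sard's theorem and $ab\ne0$, both $\gamma a$ and $\gamma b$ are regular values of $\lambda\tilde p$ for almost every $\lambda$. For such $\lambda$ close to $1$, the target
\[
 A(\kappa(\xi^0))\lambda\tilde p+S(\kappa(\xi^0))\Proj(\lambda\tilde p/\gamma)
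\]
is close to $y_d$ in $L^4$, and its adjoint at $\xi^0$ is $\lambda\tilde p$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Pointwise control bounds change the dimension-independent convergence of polynomial chaos from algebraic to logarithmic, even when only the state and the adjoint are expanded. The exact worst-case order is $(\log n)^{-s-1/4}$, and the dual SG method attains it on an explicit index set. For the KL field \eqref{eq:KL} and a generic target with a free boundary, the best $n$-term errors lie between two powers of $1/\log n$. These results are compatible with the bounded iteration counts of~\cite{LOW}, because the difficulty lies in the size of the Galerkin system. They are asymptotic, and they do not exclude good accuracy at moderate tolerances.

Three questions remain open. The extremal coefficient in Theorem~\ref{thm:sharp} depends on $n$, and we do not know the exact exponent for a fixed KL field. We have no lower bound for the recovered control in that setting. Finally, we have not tracked how the majorant in Theorem~\ref{thm:dc} depends on $\gamma$.

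\end{document}
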